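# Sharp Limits of Closeness in Subgradients for the Sample Average Approximation Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the argument by which Swamy and Shmoys [14] proved polynomial convergence of the *Sample Average Approximation* (SAA) method for *2-stage stochastic linear programs*, and we determine how far it can be pushed. The argument compares subgradients of the true and the sampled objective at finitely many points, and concludes that every minimizer of the sampled objective is nearly optimal. We find the worst-case number of points that this requires, up to a constant factor per dimension. The result holds for every fixed subgradient accuracy and every fixed approximation ratio outside a discrete set, when the cost inflation between the stages is large. With the same tools we find, in every fixed dimension $m\ge2$ and for every fixed even $k$, the order of the sample size that the SAA method needs when its samples are only $k$-wise independent.

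In a 2-stage problem one chooses $x$ from a polytope $\mathcal P\subseteq\mathbb R^m_{\ge0}$ at cost $w\cdot x$. A *scenario* $A$ is then drawn with probability $p_A$, and one pays the optimal value $f_A(x)$ of a linear program that completes $x$ to a solution for $A$. Second-stage prices exceed first-stage prices by a factor of at most $\lambda$. The aim is to minimize $h(x)=w\cdot x+\sum_Ap_Af_A(x)$. We denote the minimum by $OPT$.

## 2 The SAA method and closeness in subgradients

The SAA method draws $N$ scenarios, replaces $p$ by their empirical distribution, and minimizes the resulting function $\hat h$. Call $\hat h$ *$\omega$-close* to $h$ at a point if one of its subgradients there is a subgradient of $h$ up to relative error $\omega$. Call a finite set $G$ an *$(\omega,\alpha)$-test set* if $\omega$-closeness on $G$ forces every minimizer of $\hat h$ to cost at most $\alpha\cdot OPT$. Section 3 gives the formal definitions. Since $G$ appears only in the analysis, it may depend on $h$.

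The set used in [14] is built from all pairs of points of a fine grid. For a Lipschitz constant $K$ and a domain of radius $R$, the bound on its size exceeds $(KR/\epsilon)^{2m}$. It guarantees cost $(1+\gamma)OPT+8\epsilon$ when $\omega=\gamma/(8\log(2KR/\epsilon))$. Swamy and Shmoys suggest more generally that guarantees based on sampled approximate subgradients should carry over to the SAA method. The size of a test set tells us how reliable those subgradients have to be.

We show that the answer is a staircase. Let $\rho=\frac{1+\omega}{1-\omega}$. In general no ratio below $\rho$ can be guaranteed. Fix $\omega$ and $\alpha$ with $\rho^j<\alpha<\rho^{j+1}$ for an integer $j\ge1$. For all $m\ge2$ and all large $\lambda$, the smallest test set has worst-case size

$$\bigl(\Theta(\lambda^{\nu_j})\bigr)^{m-1},\qquad \nu_j=\frac{2^{j-1}}{2^j-1}=1,\ \frac23,\ \frac47,\ \frac8{15},\ \dots$$

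where the constants depend only on $\omega$ and $\alpha$ (Theorem 3.9). Thus the additive error, the dependence on the bit size and the logarithmic loss in $\omega$ can all be removed, and each further factor $\rho$ in the ratio buys exactly one step in the exponent. We do not settle the endpoints $\alpha=\rho^j$.

The reciprocal of this size is the threshold for the suggested transfer principle. If closeness fails at each fixed point with much smaller probability, the SAA method succeeds. Conversely, there is a sample average function whose failure probability at each point is of this order, and whose unique minimizer is bad with probability $1/2$. So no argument can improve on the union bound by more than a constant factor per dimension.

Independent samples make such small failure probabilities cheap, but samples with limited independence do not. For fixed $m\ge2$ and fixed even $k$, and for $\lambda\ge2$ and $\gamma\le1$, we show that

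$$\Theta\bigl((\lambda/\gamma)^{\max\{2,\,(m-1)/k\}}\bigr)$$

$k$-wise independent samples are necessary and sufficient, in the worst case, for every SAA optimum to be $(1+\gamma)$-optimal with probability $2/3$ (Theorem 4.5). In particular, pairwise independence preserves the quadratic rate up to dimension 5 and loses it in dimension 6. The main lower-bound instances have second-stage programs with many constraints. We close with an instance of polynomial size on which, for every fixed $k$, exponentially many samples are needed.

The class of programs is due to Shmoys and Swamy [12]. For independent samples, Nemirovski and Shapiro [10] gave another proof of polynomial convergence. In general stochastic convex optimization, Feldman [8] showed that the sample size must be linear in the dimension. Carmon, Livni and Yehudayoff [5] nearly matched his bound, and Burla and Livni [4] showed that all empirical minimizers can fail. Feldman's example implicitly forces test sets of size $2^{\Omega(m)}$, and it is the closest lower bound that we know. Daniilidis and Drusvyatskiy [7] compare convex functions whose slopes are close throughout a region, and Areces, Duchi and Sommers [2] discuss the failure of uniform convergence of subgradients. Homem-de-Mello [9] studies the SAA method with dependent samples, and Suzuki [13] gives a sufficient amount of independence for star discrepancy bounds.

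Two ideas explain the staircase. An approximate subgradient can rank two points only if their costs differ by a factor $\rho$, and there is room for $j$ such drops between a bad point and the optimum. If a drop occurs between distances $t$ and $t'<t$ from a level set, then detecting it takes about $(\sqrt t/t')^{m-1}$ points. The worst instance makes all $j$ drops equally expensive. The same recurrence, and hence the same exponents, occurs for batched bandits [11].

Our upper bounds use the coverings of Arya, da Fonseca and Mount [3], and the idea of walking along a segment through several scales comes from [14]. Our lower bounds build on Feldman's idea of a constraint that the sample misses. The staircase needs a nested version of it with $j+1$ different slopes.

## 3 Analysis of test sets

We consider the programs

$$\min_{x\in\mathcal P}\ h(x)=w\cdot x+\sum_{A\in\mathcal A}p_Af_A(x),\tag{P}$$

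$$f_A(x)=\min\{w^A\cdot r+q^A\cdot s:\ M^As+T^Ar\ge b^A-T^Ax,\ \ r,s\ge0\}.$$

Here $\mathcal A$ is finite, $w>0$, $w^A\le\lambda w$ with $\lambda\ge1$, and $T^A\ge0$. The polytope $\mathcal P\subseteq\mathbb R^m_{\ge0}$ is full-dimensional and contains $\mathbf 0$. On $\mathcal P$, each $f_A$ is finite and $\sum_Ap_Af_A\ge0$. We assume throughout that $m\ge2$ and $OPT>0$.

Write $F_A(x)=w\cdot x+f_A(x)$ and $\|x\|_w=\sum_lw_l|x_l|$. By duality, $F_A$ is a finite convex function on $\mathbb R^m$ whose subgradients $d$ satisfy $(1-\lambda)w\le d\le w$. Hence $F_A$ and $h$ are $\lambda$-Lipschitz in $\|\cdot\|_w$. Also $h(x)\ge\|x\|_w$ on $\mathcal P$. Let $x^*$ be an optimal solution.

**Definition 3.1 ([14])** *Let $0<\omega<1$. A vector $d$ is an $\omega$-subgradient of $h$ at $y\in\mathcal P$ if $d\cdot(v-y)\le(1+\omega)h(v)-(1-\omega)h(y)$ for all $v\in\mathcal P$. A convex function $\hat h:\mathbb R^m\to\mathbb R$ is $\omega$-close to $h$ at $y$ if it has such a vector as a subgradient at $y$.*

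**Definition 3.2** *A finite set $G\subseteq\mathcal P$ is an $(\omega,\alpha)$-test set if, whenever a convex $\hat h$ is $\omega$-close to $h$ at all points of $G$, every minimizer $\hat x$ of $\hat h$ over $\mathcal P$ satisfies $h(\hat x)\le\alpha\cdot OPT$.*

The following claim lets us specify scenarios through the functions $F_A$.

**Claim 3.3** *Let $F$ be the maximum of finitely many affine functions with gradients between $(1-\lambda)w$ and $w$. Then $F=F_A$ for a scenario $A$ of the above form.*

**Proof :** Write $F(x)-w\cdot x=\max_i(b_i-T_i\cdot x)$, where $0\le T_i\le\lambda w$. Minimize $\lambda w\cdot r+s-s'$ subject to $s-s'+T_i\cdot r\ge b_i-T_i\cdot x$ for all $i$. Replacing $(r,s)$ by $(\mathbf 0,s+\lambda w\cdot r)$ preserves feasibility and cost, so the optimal value is $F(x)-w\cdot x$. ■

For example, if $\lambda\ge\rho$ we may take $\mathcal P=[0,1]^m$, $w=\mathbf 1/m$ and $h(x)=\rho-(\rho-1)w\cdot x$. A constant function is then $\omega$-close to $h$ everywhere, so there is no test set for $\alpha<\rho$.

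We begin with the upper bound. If a convex function $\varphi$ takes values in $[0,H]$ on the segment $[v-a,v+a]$, then convexity gives

$$|\varphi(v+\eta a)-\varphi(v)|\le\eta H\qquad(0\le\eta\le1).\tag{1}$$

For a convex body $\mathcal K$ with centroid $o$, let $\mathcal K^{(t)}=(1-t)\mathcal K+to$. The next lemma is the covering theorem of [3], with expansion factor 2, applied to $\mathcal K^{(t)}$.

**Lemma 3.4 ([3])** *There is an absolute constant $C_0$ with the following property. For every convex body $\mathcal K\subseteq\mathbb R^m$, $m\ge2$, and every $t\in(0,\frac12]$, the body $\mathcal K^{(t)}$ is covered by at most $C_0^mt^{-(m-1)/2}$ cells $z+E$, where $E=-E$ is a convex body depending on the cell and $z+2E\subseteq\mathcal K$.*

In particular, $v+E\subseteq\mathcal K$ for every $v$ in the cell $z+E$.

**Claim 3.5** *Let $E=-E$ be a convex body and $0<s\le1$. Suppose that $Y$ lies in a translate $z+E$ and on the boundary of a convex body $\mathcal K'$. Then $Y\subseteq Y'+sE$ for some $Y'\subseteq Y$ with $|Y'|\le6^ms^{-(m-1)}$.*

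**Proof :** Take a maximal $Y'\subseteq Y$ whose pairwise differences lie outside $sE$. The sets $y+\frac s2E$, $y\in Y'$, are disjoint. Let $a_y\in E$ maximize the inner product with an outer normal of $\mathcal K'$ at $y$. Then $y+\frac s4a_y+\frac s4E$ lies in $y+\frac s2E$ and avoids the interior of $\mathcal K'$. With $Q=\mathcal K'\cap(z+E)$, monotonicity of mixed volumes gives

$$|Y'|(s/4)^m\,\mathrm{vol}\,E\le\mathrm{vol}(Q+\tfrac s2E)-\mathrm{vol}\,Q\le\bigl((1+\tfrac s2)^m-1\bigr)\mathrm{vol}\,E\le s(\tfrac32)^m\,\mathrm{vol}\,E.\qquad■$$

**Lemma 3.6** *If $\alpha>\rho^j$ with $j\ge1$, then every instance of* (P) *has an $(\omega,\alpha)$-test set of size at most $(C\lambda^{\nu_j})^{m-1}$, where $C$ depends only on $\omega$ and $\alpha$.*

**Proof :** Scale the costs so that $OPT=1$. Choose $\beta>\rho$ and $\theta\in(0,1)$ with

$$\beta^j(1+\theta)\le\alpha-\theta,\qquad\beta-\theta>\rho(1+\theta).$$

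Put $\eta=\theta/(2\alpha)$ and $\kappa=\lambda/\eta$. The convex body $\mathcal K=\{x\in\mathcal P:h(x)\le\alpha\}$ has diameter at most $2\alpha$ in $\|\cdot\|_w$. Let $o$ be its centroid. The set $\Sigma=\{x\in\mathcal P:h(x)=\alpha\}$ lies on its boundary. For $x\in\mathcal K$ and $t\in(0,1]$ define

$$x(t)=(1-t)x+t\bigl((1-2\eta)x^*+\eta x+\eta o\bigr)\in\mathcal K^{(\eta t)}.$$

For fixed $t$, the map $x\mapsto x(t)$ is a homothety with ratio in $[\eta,1]$. Let $t_0=1$ and $t_i=\kappa^{-\nu_j}\sqrt{t_{i-1}}$. This sequence decreases, and $t_j=1/\kappa$. Put $r_i=t_i/t_{i-1}$.

For each $i=1,\dots,j$, cover $\mathcal K^{(\eta t_{i-1})}$ using Lemma 3.4. For each cell $z+E$ let

$$Y=\{x(t_i):\ x\in\Sigma,\ x(t_{i-1})\in z+E\}.$$

This set lies in a translate of $\eta^{-1}E$ and on the boundary of a homothet of $\mathcal K$. Claim 3.5, applied to $\eta^{-1}E$ with $s=\eta^2r_i$, gives $Y'\subseteq Y$ with $Y\subseteq Y'+\eta r_iE$. Let $G\subseteq\mathcal K$ be the union of all these sets $Y'$. Since $\sqrt{t_{i-1}}/t_i=\kappa^{\nu_j}$,

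$$|G|\le\sum_{i=1}^jC_0^m(\eta t_{i-1})^{-\frac{m-1}2}\,6^m(\eta^2r_i)^{-(m-1)}=j(6C_0)^m\bigl(\eta^{-5/2}\kappa^{\nu_j}\bigr)^{m-1}.$$

This has the required form because $m\le2(m-1)$.

Suppose that $\hat h$ is $\omega$-close to $h$ on $G$, and let $x\in\Sigma$. Convexity gives $h(x(t_0))\le1+\theta$, and the Lipschitz bound gives $h(x(t_j))\ge\alpha-2\alpha\lambda/\kappa=\alpha-\theta$. So for some $i$, the points $v=x(t_{i-1})$ and $y_0=x(t_i)=x+r_i(v-x)$ satisfy $h(y_0)\ge\beta h(v)$.

Let $z+E$ be a cell of the $i$th covering that contains $v$. By construction, $G$ contains a point $y=y_0+\eta r_ia$ with $a\in E$. Set $v'=v+\eta a\in\mathcal K$, so that $y=x+r_i(v'-x)$. The points $v\pm a$ and $y_0\pm r_ia=x+r_i(v\pm a-x)$ lie in $\mathcal K$. Using (1) twice and $h(v)\ge1$, we get

$$h(y)\ge\beta h(v)-\theta>\rho\,(h(v)+\theta)\ge\rho\,h(v').$$

Hence every $\omega$-subgradient $d$ at $y$ has $d\cdot(v'-y)<0$, and therefore $d\cdot(x-y)>0$. It follows that $\hat h(x)>\hat h(y)$.

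Thus no point of $\Sigma$ minimizes $\hat h$ over $\mathcal K$. If a minimizer of $\hat h$ over $\mathcal P$ lay outside $\mathcal K$, the segment joining it to a minimizer over $\mathcal K$ would meet $\Sigma$ at just such a point. So $G$ is a test set. ■

We turn to the lower bound. Let $n=m-1$, $\mathcal P=[0,1]^m$ and $w=\frac12(\frac1n,\dots,\frac1n,1)$. On $\mathbb R^n$ we use the normalized quantities $\langle u,v\rangle=\frac1n\sum_lu_lv_l$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_1=\frac1n\sum_l|v_l|$. A $\|\cdot\|_1$-ball of radius $r$ has volume $(2rn)^n/n!\le(2er)^n$. Taking a maximal separated set shows that for every $r>0$,

$$[\tfrac14,\tfrac34]^n\text{ contains at least }(4er)^{-n}\text{ points at pairwise }\|\cdot\|_1\text{-distance at least }r.\tag{2}$$

Write $\xi(x)=(1-x_1,\dots,1-x_n)$. For $u,v\in[0,1]^n$ define an affine function and a point of $\mathcal P$ by

$$\ell_v(x)=\langle v,\xi(x)\rangle-\tfrac12\|v\|^2-x_m,\qquad x^u=(\mathbf 1-u,\ \tfrac12\|u\|^2).$$

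The points $x^u$ form a paraboloid, and $\ell_u=0$ is its tangent plane at $x^u$. We have $-2w\le\nabla\ell_v\le0$, $\ell_v(\mathbf 1)\le-1$, and

$$\ell_v(x)+\tfrac12\|v-u\|^2=\ell_u(x)+\langle v-u,\xi(x)-u\rangle,\qquad\ell_v(x^u)=-\tfrac12\|v-u\|^2.\tag{3}$$

Let $j\ge1$, $J=j+1$ and $\alpha<\rho^J$. Choose $\beta\in[1+\omega,\rho)$ with $B:=\beta^J>\alpha$. Then choose $0<\theta<\min\{\omega/2,1/32\}$ so small that

$$\rho\bigl(1/\beta-(J+2)\theta\bigr)\ge1+(J+1)\theta,\qquad B>\alpha\bigl(1+(J+1)\theta\bigr).\tag{4}$$

Let $a_i=\beta^i-\beta^{i-1}$ for $1\le i\le J$, so that $\theta<a_i<B$. For a large parameter $\mu$, define slopes

$$\sigma_1=B,\qquad\sigma_{i+1}=\mu\sqrt{\sigma_i},\qquad S_i=\sigma_1+\dots+\sigma_i,\qquad\sigma_*=S_J/\theta,$$

with $S_0=0$. Then $\sigma_J=\Theta(\mu^{1/\nu_j})$, and each ratio $\sigma_{i+1}/\sigma_i$ tends to infinity with $\mu$. We take $\mu$ large enough that

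$$S_{i-1}\le\theta\sigma_i/B\qquad(1\le i\le J).\tag{5}$$

Let $r_0=3B/(\mu\sqrt{2\theta})$, and let $U$ be the set given by (2) with $r=2r_0$. The sets

$$Z_u=\{y\in\mathcal P:\|\xi(y)-u\|_1<r_0\},\qquad u\in U,$$

are disjoint. Put $s_l=\sqrt{2\theta/\sigma_l}\le\frac14$. Choose a finite set $\mathcal V\subseteq[0,1]^n$ that is $(1/\sigma_J)$-dense in $\|\cdot\|$ and contains $U$ and all points of $U+\{-s_l,s_l\}^n$ for $l\le J$. Define

$$D(x)=-\max_{v\in\mathcal V}\ell_v(x),\qquad W(x)=\sigma_*(-D(x))_+,$$

$$\psi_{l,u}(x)=\max_{v\in\mathcal V}\Bigl[\sigma_l\ell_v(x)+\min\bigl\{\theta,\tfrac12\sigma_l\|v-u\|^2\bigr\}\Bigr].$$

Thus $D$ measures height above the paraboloid, and

$$-\sigma_lD\le\psi_{l,u}\le\theta-\sigma_lD,\qquad\psi_{l,u}(x^u)\le0,\qquad D(x^u)=0.\tag{6}$$

The instance has a scenario $\star$ of probability $1/2$, and a scenario of probability $1/(2|U|)$ for each $u\in U$:

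$$F_\star=1+2\sum_{l=1}^J(a_l-\sigma_lD)_++W,\qquad F_u=1+(1+\omega)\sum_{l=1}^J(\psi_{l,u})_++W+\theta\|x-x^u\|_w.$$

These functions are at least $1\ge w\cdot x$ on $\mathcal P$. By Claim 3.3 they form an instance of (P), with $f_A\ge0$ on $\mathcal P$, for any $\lambda\ge2+4S_J+2\sigma_*$.

The objective is well approximated by $g=\Phi(D)$, where $\Phi$ is the nonincreasing function

$$\Phi(\tau)=1+\sum_{l=1}^J(a_l-\sigma_l\tau)_++\sigma_*(-\tau)_+.$$

Indeed, (6) gives $\sum_l(\psi_{l,u})_+\le J\theta+\theta W$, and $\|x-x^u\|_w\le1$ on $\mathcal P$. Hence

$$g\le h\le g+(J+1)\theta+\theta W\le\bigl(1+(J+1)\theta\bigr)g\quad\text{on }\mathcal P.\tag{7}$$

The next claim will show that outside $Z_u$, scenario $u$ misses at most one of the slopes that are active in $g$.

**Claim 3.7** *Let $1\le l\le j$ and $y\in\mathcal P$. If $0<D(y)<B/\sigma_{l+1}$ and $\psi_{l,u}(y)<0$, then $y\in Z_u$.*

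**Proof :** Write $D=D(y)$ and $\xi=\xi(y)$. Let $v^*\in\mathcal V$ maximize $\ell_v(y)$. It is a point of $\mathcal V$ nearest to $\xi$, so $\|\xi-v^*\|\le1/\sigma_J$. The term of $v^*$ in $\psi_{l,u}(y)$ is negative, and $\sigma_lD<\theta$ by (5). Therefore $\frac12\|v^*-u\|^2<D$. By (3),

$$-\ell_u(y)=D+\tfrac12\|v^*-u\|^2+\langle v^*-u,\xi-v^*\rangle\le2D+1/\sigma_J\le3B/\sigma_{l+1}.$$

Now take $v=u+s_l\,\mathrm{sign}(\xi-u)\in\mathcal V$, with $\mathrm{sign}(0)=1$. Then $\frac12\sigma_l\|v-u\|^2=\theta$. The term of $v$ is also negative, so (3) gives $\ell_u(y)+s_l\|\xi-u\|_1<0$. Hence $\|\xi-u\|_1<3B/(s_l\sigma_{l+1})=r_0$. ■

**Lemma 3.8** *The function $F_\star$ is $\omega$-close to $h$ at every point of $\mathcal P$, and $F_u$ is $\omega$-close to $h$ at every point of $\mathcal P\setminus Z_u$.*

**Proof :** Let $F$ and $y$ be the function and the point in question. It suffices to find an affine function $L$ such that

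$$(1+\omega)\nabla L\in\partial F(y),\qquad L\le g\text{ on }\mathcal P,\qquad L(y)\ge g(y)/\beta-(J+2)\theta.\tag{8}$$

Indeed, (4), (7) and $g\ge1$ then give $L\le h$ and $\rho L(y)\ge h(y)$. So $(1+\omega)\nabla L\cdot(v-y)\le(1+\omega)h(v)-(1-\omega)h(y)$ for all $v\in\mathcal P$.

Write $D=D(y)$. By (5) the numbers $a_l/\sigma_l$ decrease, so the indices with $a_l>\sigma_lD$ are $1,\dots,i$ for some $0\le i\le J$. We have $g(y)=\beta^i-S_iD+W(y)$. If $i\ge1$, then $D<B/\sigma_i$, and so $S_{i-1}D\le\theta$.

Consider first $F_u$, with $y\notin Z_u$. Let $I=\{l:\psi_{l,u}(y)\ge0\}$. By (6), $I\subseteq\{1,\dots,i\}$, with equality if $D\le0$. If $D>0$, Claim 3.7 shows that $I\supseteq\{1,\dots,i-1\}$. For $l\in I$ let $v_l$ attain the maximum in $\psi_{l,u}(y)$. By (6), $\sigma_l\ell_{v_l}(y)\ge-\sigma_lD-\theta$.

Let $L_1$ and $L_2$ be affine functions supporting $W$ and $\|x-x^u\|_w$ at $y$, and set

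$$L=1+\sum_{l\in I}(a_l+\sigma_l\ell_{v_l})+\frac{L_1+\theta(L_2-1)}{1+\omega}.$$

The first two conditions in (8) hold term by term. Moreover,

$$L(y)\ge1+\sum_{l\in I}(a_l-\sigma_lD)+W(y)/\beta-(J+1)\theta.$$

If $I=\{1,\dots,i\}$, this gives the third condition. Otherwise $D>0$ and $I=\{1,\dots,i-1\}$. Then $L(y)\ge\beta^{i-1}-(J+2)\theta$ and $g(y)\le\beta^i$, so the third condition holds again.

Now consider $F_\star$. Let $v^*\in\mathcal V$ maximize $\ell_v(y)$, and set $L=\beta^i+s\ell_{v^*}$, where

$$(1+\omega)s=2S_i\ \text{ if }D>0,\qquad(1+\omega)s=2S_J+\sigma_*\ \text{ if }D\le0.$$

The first condition in (8) holds. In both cases $S_i\le s\le\sigma_*$, since $2\theta\le\omega$. Considering $\tau\ge0$ and $\tau\le0$ separately shows that $\beta^i-s\tau\le\Phi(\tau)$ for all $\tau$. Hence $L\le\Phi(-\ell_{v^*})\le g$.

It remains to bound $L(y)$. If $D\le0$, then $i=J$ and $L(y)\ge g(y)/(1+\omega)\ge g(y)/\beta$. If $i=0$, then $L(y)=g(y)$. In the remaining case $S_iD\le a_i+\theta$. Since $2/(1+\omega)=1+1/\rho\le1+1/\beta$, we get

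$$L(y)-g(y)/\beta\ge\beta^i-(1+1/\beta)S_iD-(\beta^i-S_iD)/\beta=a_i-S_iD\ge-\theta.\qquad■$$

**Theorem 3.9** *Let $0<\omega<1$ and $\rho^j<\alpha<\rho^{j+1}$ for an integer $j\ge1$. There are constants $c,C,\lambda_0>0$, depending only on $\omega$ and $\alpha$, such that the following hold for all $m\ge2$.*

*(a) Every instance of* (P) *has an $(\omega,\alpha)$-test set of size at most $n^+=(C\lambda^{\nu_j})^{m-1}$. If a random convex function is $\omega$-close to $h$ at each fixed point with probability at least $1-\delta/n^+$, then with probability at least $1-\delta$ all its minimizers over $\mathcal P$ cost at most $\alpha\cdot OPT$.*

*(b) For every $\lambda\ge\lambda_0$ there is an instance, with $f_A\ge0$ on $\mathcal P$, all of whose $(\omega,\alpha)$-test sets have size at least $n^-=(c\lambda^{\nu_j})^{m-1}$. On this instance, the sample average function of one sample is $\omega$-close to $h$ at each fixed point with probability at least $1-1/n^-$. Yet with probability at least $1/2$ it has a unique minimizer, which costs more than $\alpha\cdot OPT$.*

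**Proof :** Part (a) is Lemma 3.6 and the union bound.

For (b), use the instance above with $\mu=c'\lambda^{\nu_j}$ for a small constant $c'$. Then $\lambda\ge2+4S_J+2\sigma_*$, and (5) holds once $\lambda\ge\lambda_0$. By (2), $|U|\ge(8er_0)^{-n}\ge(c\lambda^{\nu_j})^{m-1}$.

By (6), $F_u(x^u)=1$, so $x^u$ is the unique minimizer of $F_u$. Also $g(x^u)=B$, while $g(\mathbf 1)=1$ because $D(\mathbf 1)\ge1$. So (4) and (7) give $h(x^u)>\alpha\cdot OPT$. By Lemma 3.8, a test set must therefore meet each of the disjoint sets $Z_u$. Finally, at a fixed point closeness fails for at most one scenario, which has probability $1/(2|U|)$, whereas the sampled scenario lies in $U$ with probability $1/2$. ■

## 4 Analysis of the SAA method with limited independence

Fix $m\ge2$ and an even $k\ge2$. In this section constants may depend on $m$ and $k$. We assume that each sample has distribution $p$ and that any $k$ or fewer samples are independent. Let $\lambda\ge2$, $0<\gamma\le1$, and

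$$\Lambda=\lambda/\gamma,\qquad a=\max\{2,(m-1)/k\}.$$

We write $\mathrm E$ for expectation under $p$ and $\hat{\mathrm E}$ for the sample mean.

**Claim 4.1** *Let $\phi:\mathcal A\to[0,t]$ with $\mathrm E\phi\le\gamma$, and let $N\gamma\ge t$. Then $\Pr\bigl[|\hat{\mathrm E}\phi-\mathrm E\phi|>\eta\gamma\bigr]\le C\eta^{-k}\bigl(t/(N\gamma)\bigr)^{k/2}$ for all $\eta>0$.*

**Proof :** Expand the $k$th moment of the centered sum. A term vanishes if some index occurs exactly once. The terms with $q\le k/2$ distinct indices, each repeated, contribute $O(N^qt^{k-q}\gamma^q)$, which is $O((Nt\gamma)^{k/2})$. Now apply Markov's inequality. ■

For the upper bound, scale the costs so that $OPT=1$. The body $\mathcal K=\{x\in\mathcal P:h(x)\le1+\gamma\}$ has diameter at most 4 in $\|\cdot\|_w$. Choose $d_A\in\partial F_A(x^*)$ such that $d=\mathrm Ed_A$ satisfies $d\cdot(x-x^*)\ge0$ on $\mathcal P$. Following [5], we separate the linear part of the noise by setting

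$$\Delta_A(x)=F_A(x)-F_A(x^*)-(d_A-d)\cdot(x-x^*).$$

This function is convex and $2\lambda$-Lipschitz. On $\mathcal K$ it takes values in $[0,8\lambda]$, and $\mathrm E\Delta_A(x)=h(x)-1\le\gamma$. We treat each range of its values separately, using $\chi_t(b)=\min\{(b-t)_+,t\}$.

**Lemma 4.2** *Let $0<t\le8\lambda$ and $0<\eta\le1$. There is a family of at most $C\eta^{-2m}(\lambda/t)^{(m-1)/2}$ functions $\phi:\mathcal A\to[0,t]$, each of mean at most $\gamma$, such that for every $x\in\mathcal K$ some member satisfies*

$$\phi(A)\le\chi_t(\Delta_A(x))\ \text{ for all }A,\qquad\mathrm E\phi\ge\mathrm E\chi_t(\Delta_A(x))-(4m+1)\eta\gamma.$$

**Proof :** Let $s=\eta t/(16\lambda)\le\frac12$, and cover $\mathcal K^{(s)}$ using Lemma 3.4. For each cell $z+E$, an Auerbach basis gives a symmetric cross-polytope $E_0$ with $E/m\subseteq E_0\subseteq E$. Cover the cell by at most $(3m/\eta)^m$ sets $v+\eta E_0$ with $v\in z+E$.

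For each such set, let $H_A$ be the maximum of $\Delta_A$ on $v+E_0\subseteq\mathcal K$. It is at most the sum of the values at the $2m$ vertices, so $\mathrm EH_A\le2m\gamma$. Include in the family the function

$$\phi(A)=\chi_t\bigl(\Delta_A(v)-\eta H_A-\eta t/2\bigr).$$

The bounds on the size, range and mean are immediate.

Given $x\in\mathcal K$, let $x'=(1-s)x+so$, where $o$ is the centroid of $\mathcal K$. Choose a set $v+\eta E_0$ containing $x'$. The Lipschitz bound gives $|\Delta_A(x')-\Delta_A(x)|\le\eta t/2$, and (1) gives $|\Delta_A(x')-\Delta_A(v)|\le\eta H_A$. Since $\chi_t$ is nondecreasing, 1-Lipschitz and zero up to $t$,

$$0\le\chi_t(\Delta_A(x))-\phi(A)\le2\eta H_A+\eta t\cdot\mathbf 1[\Delta_A(x)>t].$$

By Markov's inequality the right side has mean at most $(4m+1)\eta\gamma$. ■

**Lemma 4.3** *If $N\ge C\Lambda^a$ for a large enough constant $C$, then with probability at least $2/3$ every minimizer of $\hat h$ over $\mathcal P$ lies in $\mathcal K$.*

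**Proof :** Let $t_i=2^i\gamma/4$ for those $i\ge0$ with $t_i<8\lambda$. Then $\sum_i\chi_{t_i}(b)=(b-\gamma/4)_+$ for $b\le8\lambda$. Apply Lemma 4.2 with $t_i$ and $\eta_i=1/\bigl(8(4m+2)(i+1)^2\bigr)$. By Claim 4.1, the probability that for some $i$ a member of the $i$th family has $\hat{\mathrm E}\phi<\mathrm E\phi-\eta_i\gamma$ is at most

$$C_1\sum_i\eta_i^{-2m-k}\Bigl(\frac\Lambda{2^i}\Bigr)^{\frac{m-1}2}\Bigl(\frac{2^i}N\Bigr)^{\frac k2}\le C_2\Bigl(\frac{\Lambda^a}N\Bigr)^{\frac k2}\sum_{i\ge0}(i+1)^{4m+2k}\,2^{-i(a-1)k/2}.$$

Here we used $m-1\le ak$ and $\Lambda/2^i\ge1/32$. The series converges, so the bound is at most $1/6$ when $C$ is large. By Chebyshev's inequality, with probability at least $5/6$ the $l$th coordinate of $\hat{\mathrm E}d_A-d$ is at most $\gamma w_l/16$ in absolute value for every $l$.

Suppose that both good events occur, and let $x\in\mathcal P$ have $h(x)=1+\gamma$. Then

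$$\hat{\mathrm E}\Delta_A(x)\ge\sum_i\hat{\mathrm E}\chi_{t_i}(\Delta_A(x))\ge\mathrm E\Delta_A(x)-\frac\gamma4-(4m+2)\gamma\sum_i\eta_i\ge\frac\gamma2.$$

Therefore $\hat h(x)-\hat h(x^*)=\hat{\mathrm E}\Delta_A(x)+(\hat{\mathrm E}d_A-d)\cdot(x-x^*)\ge\gamma/4$. By convexity, $\hat h>\hat h(x^*)$ on all of $\mathcal P\setminus\mathcal K$. ■

For the lower bound we use the BCH construction of [1]. For every $N\ge1$ it gives vectors $\zeta_1,\dots,\zeta_N\in\mathbb F_2^q$, with $2^q\le(2N)^{k/2}$, any $k$ or fewer of which are linearly independent. Their inner products with a uniformly random vector are $k$-wise independent unbiased bits. These bits are all zero with probability at least $(2N)^{-k/2}$.

**Lemma 4.4** *If $1\le N\le\frac12(\Lambda/4000)^{(m-1)/k}$, there are an instance of* (P)*, with $f_A\ge0$ on $\mathcal P$, and a $k$-wise independent sample of size $N$ for which, with probability more than $1/2$, some SAA optimum costs $(1+2\gamma)OPT$.*

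**Proof :** Use the polytope, the weights and the functions $\ell_v$ of Section 3. Let $\tau=16/\Lambda\le1$. Since $\|\cdot\|\ge\|\cdot\|_1$, (2) gives a set $U$ with $\frac12\|u-v\|^2\ge\tau$ for distinct $u,v\in U$ and

$$|U|\ge(32e^2\tau)^{-n/2}\ge(\Lambda/4000)^{(m-1)/2}\ge(2N)^{k/2}.$$

A scenario is a uniformly random subset $A\subseteq U$, with

$$F_A=1+\frac\lambda4\max\Bigl\{0,\ \max_{v\in A}(\ell_v+\tau)\Bigr\}.$$

Claim 3.3 applies because $\lambda\ge2$, and $OPT=h(\mathbf 1)=1$. By (3), $F_A(x^u)$ equals $1+4\gamma$ if $u\in A$ and equals 1 otherwise. So $h(x^u)=1+2\gamma$, and $x^u$ is an SAA optimum whenever no sample contains $u$.

Generate the $N$ membership bits of each $u$ by an independent copy of the BCH construction. The resulting scenarios are $k$-wise independent. With probability at least $1-1/e$, some $u$ is absent from all of them. ■

**Theorem 4.5** *Fix $m\ge2$ and an even $k\ge2$, and let $\lambda\ge2$ and $0<\gamma\le1$. Let $N^*$ be the least positive integer such that, for every instance of* (P) *and every $k$-wise independent sample of size at least $N^*$, all SAA optima cost at most $(1+\gamma)OPT$ with probability at least $2/3$. Then*

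$$N^*=\Theta\bigl((\lambda/\gamma)^{\max\{2,\,(m-1)/k\}}\bigr),$$

*with constants depending only on $m$ and $k$.*

**Proof :** By Lemmas 4.3 and 4.4, it remains to show that $N^*=\Omega(\Lambda^2)$ for large $\Lambda$. This is the standard biased-coin example, and it uses the fact that (P) allows an individual $f_A$ to be negative.

Let $\mathcal P=\{x\ge0:\sum_lx_l\le1\}$ and $w=\mathbf 1$. Take scenarios 1 and 2 with probabilities $\frac12+\frac1\Lambda$ and $\frac12-\frac1\Lambda$, and let $f_i(x)=\lambda(\frac12+\frac1\Lambda-x_i)$. The expected recourse cost is nonnegative on $\mathcal P$, and $OPT=1$. The second unit vector costs $1+2\gamma$, and it is an SAA optimum when at least half of the samples equal 2. By Pinsker's inequality, this has probability at least $0.4$ for $N\le c\Lambda^2$ independent samples. ■

**Extension to programs of polynomial size.** Limited independence defeats the SAA method even when each scenario is a small linear program. Let $\mathcal P=[0,1]^m$, $w=\mathbf 1$ and $\lambda=2$. A scenario is a uniformly random $A\in\mathbb F_2^m$. Let $Q_A$ be the convex hull of the vectors $y\in\{0,1\}^m$ with $y\cdot A$ even, and let

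$$f_A(x)=\min\Bigl\{2\sum_lr_l+\sum_l(1-y_l):\ y\in Q_A,\ x+r\ge y,\ r\ge0\Bigr\}.$$

The polytope $Q_A$ is described by unit flows in a layered graph of width 2 that tracks the parity [6]. In that description, $y_l$ and $1-y_l$ are the flows on the 1-arcs and 0-arcs of layer $l$. So $f_A$ has the form required in (P), with $O(m)$ variables and constraints.

Since $x_l+2(y_l-x_l)_+-y_l=|x_l-y_l|$, the value $F_A(x)$ is $m$ plus the $\ell_1$-distance from $x$ to $Q_A$. Hence $OPT=h(\mathbf 0)=m$, and every nonzero vertex of $\mathcal P$ costs $m+\frac12$.

Take the samples $A_i=X\zeta_i$, where $X$ is a uniformly random $m\times q$ matrix over $\mathbb F_2$. They are $k$-wise independent. If $N<\frac12\,4^{m/k}$, then $q<m$, so some nonzero vertex is orthogonal over $\mathbb F_2$ to every sample. With probability 1, there is therefore an SAA optimum of cost $(1+\frac1{2m})OPT$.

On the other hand, by Chebyshev's inequality and [14, Lemma 3.6], $O(m/(\omega^2\delta))$ such samples already give $\omega$-closeness at each fixed point with probability $1-\delta$. For fixed $k$, this sampler thus computes approximate subgradients from polynomially many samples, while the guarantee for every SAA optimum requires exponentially many.
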